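# On Jumps in Conductance: An Analysis of the Stopping Rule of Exact Divisive Clustering

Claude

*Autonomous unpublished manuscript*

## PART A: FORMALIZING THE QUESTION

### A.1 Jumps in conductance as evidence of clusters

Our subject is the rule by which Chan, Mihm and Sosa (2018) find candidates for the number of styles in a collection of designs. Their algorithm repeatedly splits the cluster of lowest conductance, and it reports a categorization whenever that conductance jumps upward. They prove that the rule finds the levels of the network of Ravasz and Barabási (2003), and they identify it with the eigengap heuristic (von Luxburg, 2007). That heuristic, however, reads a gap in a sequence that belongs to the whole graph. A jump is read from subgraphs that the algorithm has itself created. We therefore ask: *on an arbitrary graph, how wide must a gap be before it forces a jump?*

We answer this for exact cuts, with gaps measured by multiway expansion. First, the threshold at $k$ clusters is exactly $2^k-1$. Second, the exponential loss can be removed without changing any cut. A different reading of the same dendrogram determines the $k$-way expansion within a factor $O(\log k)$, for all $k$ at once, and this order is best possible. That reading also responds to every gap of 5 or more.

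We work in the following setting.

**Assumption 1:** $G$ is a connected graph on a set $V$ of $n$ nodes, with symmetric nonnegative weights $w_{xy}$ and no loops.

For $X\subseteq C\subseteq V$, write $\partial_C X=\text{cut}(X,C\setminus X)$. Let $\text{vol}_C X$ be the sum of the degrees of the nodes of $X$ in the subgraph induced by $C$. We drop the subscript when $C=V$, and we put $\phi(X)=\partial X/\text{vol}\,X$ for nonempty $X$. The conductance of a cluster with at least two nodes is

$$\Phi(C)=\min_{\emptyset\ne X\subsetneq C}\frac{\partial_C X}{\min\{\text{vol}_C X,\ \text{vol}_C(C\setminus X)\}}\le 1. \tag{A1}$$

If $C$ is disconnected, then $\Phi(C)=0$ and the optimal splits are those with zero cut.

**Assumption 2:** Starting from $V$, the algorithm selects a non-singleton cluster of lowest conductance and splits it by an exact minimizer of (A1). It continues until only singletons remain. Ties are broken arbitrarily.

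Let $\Phi_j$ be the conductance of the cluster selected when there are $j$ clusters. The *jump rule* admits the categorization with $k$ clusters if $\Phi_k>\Phi_{k-1}$. From now on, a *cluster* is any of the $2n-1$ sets that occur during the run. Together they form the *dendrogram*.

This is the idealized algorithm of Theorem 1 in the e-companion of Chan et al. We make no claim about the spectral approximation that they apply to their data.

### A.2 Gaps in cluster structure

The standard measure of how well a graph supports $k$ groups is its $k$-way expansion,

$$\rho_k=\min_{S_1,\dots,S_k\text{ disjoint, nonempty}}\ \max_i\phi(S_i).$$

We call $\rho_{k+1}/\rho_k$ the *gap* at $k$. Let $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$ be the eigenvalues of the normalized Laplacian. Lee, Oveis Gharan and Trevisan (2014) linked the two sequences by $\lambda_k/2\le\rho_k\le O(k^2)\sqrt{\lambda_k}$. Li (2026) proved the sharp upper bound $O(\sqrt{\lambda_k\log k})$. These results choose their sets freely and say nothing about the dendrogram.

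The closest earlier work is Tanaka (2011), who studied the same splitting procedure on unweighted graphs, with cardinality as volume and with the expansion constants taken over partitions. His proof shows that a gap above $3^{k+1}$ forces a jump, and that the first $k$ clusters are within a factor $3^k$ of optimal. Oveis Gharan and Trevisan (2014) and Sun, Zhang and Zhou (2026) obtain good decompositions from much smaller gaps, but by other algorithms, which move nodes between clusters.

For recursive algorithms, Kannan, Vempala and Vetta (2004) bound the total weight cut, with losses logarithmic in $n$. Louis, Raghavendra, Tetali and Vempala (2012) give an example in which a spectral recursion returns mostly poor clusters although $\lambda_k$ is small. To our knowledge, it was not known whether Tanaka's exponential gap is necessary for this procedure, or whether its dendrogram has a guarantee for $\rho_k$ that is independent of $n$ and subexponential in $k$.

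### A.3 What the jumps and the dendrogram detect

Our first theorem settles the question for the jump rule.

**Theorem 1:** Let $k\ge2$. Under Assumptions 1 and 2:

(i) If $k<n$ and $\rho_{k+1}>(2^k-1)\rho_k$, then $\Phi_k>\max\{\Phi_1,\dots,\Phi_{k-1}\}$.

(ii) For every $\gamma<2^k-1$ and every $N\ge k+2$, there is a weighted graph with $\rho_{k+1}>\gamma\rho_k$ and $\lambda_{k+1}>\gamma\lambda_k$ on which every run has $\Phi_1>\Phi_2>\dots>\Phi_{N-1}$.

Intuitively, each split can hide half of the remaining boundary of a small set, so that after $k$ splits a strongly attached set looks loosely attached. For example, a graph can have a thousandfold eigengap at ten clusters while the rule reports nothing during its first million steps.

To recover what the jumps miss, we score a cluster by the best set inside it, measured in the whole graph:

$$h(C)=\min_{\emptyset\ne X\subseteq C}\phi(X),\qquad \tau_k=\min_{C_1,\dots,C_k\text{ disjoint clusters}}\ \max_i h(C_i).$$

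Clearly $\rho_k\le\tau_k\le1$.

Given the dendrogram, these numbers can be computed in polynomial time for rational weights. Each $h(C)$ is found by minimum cut computations (Lang and Rao, 2004). The largest number of disjoint clusters with $h\le L$ is the number of inclusion-minimal such clusters. Optimizing over a divisive tree in this way follows Cheng, Kannan, Vempala and Wang (2006).

**Theorem 2:** Let $k\ge2$. Under Assumptions 1 and 2:

(i) If $k\le n$, then $\tau_k\le4\log_2(4k)\cdot\min\{\rho_k,\sqrt{2\lambda_k}\}$.

(ii) There is a weighted graph on which every run has $\tau_k\ge\frac18\log_2k\cdot\max\{\rho_k,\sqrt{2\lambda_k}\}$.

Thus a single dendrogram, built without knowledge of $k$, satisfies a higher-order Cheeger inequality for every $k$. Its factor is of order $\log k$, against $\sqrt{\log k}$ for freely chosen sets. At a gap, the logarithm disappears.

**Theorem 3:** Under Assumptions 1 and 2, if $2\le k<n$ and $\rho_{k+1}\ge5\rho_k$, then $\tau_k\le3\rho_k$. Consequently,

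$$\frac{\tau_{k+1}}{\tau_k}\ \ge\ \frac13\cdot\frac{\rho_{k+1}}{\rho_k}\ \ge\ \frac53 .$$

Tracking $\tau_k$ in place of $\Phi_k$ therefore lowers the required gap from $2^k-1$ to a constant. We do not claim that the numerical constants in Theorems 2 and 3 are optimal.

## PART B: THE JUMP RULE

### B.1 Proof to Theorem 1(i)

We proceed in three steps. We extract a local inequality from the optimality of a split, use it to bound the boundaries of the clusters, and then bound the conductances of the early splits. The lemmas are proved in B.2.

**Moving a set across a split:** No part of one side can be tied much more strongly to the other side than to its own.

**Lemma 1:** If $C$ is split into $A$ and $B$, then every $X\subseteq A$ satisfies $\text{cut}(X,B)\le\partial_AX+\Phi(C)\,\text{vol}_CX$.

Tanaka (2011) uses a version of this inequality with a factor 2 on the right. Its analogue for sets that minimize $\phi$ among their subsets appears in Li (2026), who credits L. C. Lau.

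**Bounding boundaries:** By Lemma 1, the boundary of a set can roughly double with each step up the dendrogram.

**Lemma 2:** If $0<t<1/k$ and $\Phi_1,\dots,\Phi_k\le t$, then each of the $k+1$ clusters $X$ present after $k$ splits satisfies

$$\frac1{\phi(X)}\ge1+\frac{1/t-k}{2^k-1}.$$

**Bounding the early splits:** With fixed volumes, Tanaka's pigeonhole argument gives $\Phi_j\le\rho_k$ for $j<k$. Here volumes shrink as edges are cut, so a correction is needed.

**Lemma 3:** If $j<k$, $t\ge0$ and $\Phi_1,\dots,\Phi_{j-1}\le t$, then $\Phi_j\,[1-(j-1)(\rho_k+t)]\le\rho_k$.

Now put $r=\rho_k$ and $D=2^k-1$. Connectedness gives $r>0$, and $Dr<\rho_{k+1}\le1$ gives $1/r>D$. For all $k\ge2$ we have $D\ge6(k-2)$ and $D\ge4k-6$. Define $t$ by

$$1/t=1/r-3(k-2).$$

The two bounds on $D$ give $0<t\le2r$ and $t<1/k$.

Since $r+t\le3r$, Lemma 3 and induction on $j$ show that $\Phi_j\le r/[1-3(k-2)r]=t$ for all $j<k$. Suppose that also $\Phi_k\le t$. Then Lemma 2 gives $k+1$ disjoint sets with

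$$\frac1{\phi(X)}\ge\frac{1/r+D-(4k-6)}{D}\ge\frac1{Dr}.$$

This contradicts $\rho_{k+1}>Dr$. Hence $\Phi_k>t\ge\max_{j<k}\Phi_j$. ■

### B.2 Proofs to Lemmas 1–3

**Proof to Lemma 1:** Compare the chosen split with the one obtained by moving $X$ into $B$:

$$\begin{aligned}\partial_CA-\text{cut}(X,B)+\partial_AX=\partial_C(A\setminus X)&\ge\Phi(C)\min\{\text{vol}_C(A\setminus X),\text{vol}_C(B\cup X)\}\\&\ge\Phi(C)\,[\min\{\text{vol}_CA,\text{vol}_CB\}-\text{vol}_CX]\\&=\partial_CA-\Phi(C)\,\text{vol}_CX .\end{aligned}$$

The first inequality is (A1), and it is trivial if $X=A$ or $\Phi(C)=0$. The last equality is the optimality of the split. ■

**Proof to Lemma 2:** Let $X=C_0\subset C_1\subset\dots\subset C_d=V$ be the chain of ancestors of $X$, so that $1\le d\le k$. Put $b_i=\partial_{C_i}X$ and $m=\text{vol}_XX$. Then $b_0=0$ and $\text{vol}_{C_i}X=m+b_i$. Lemma 1 gives $b_{i+1}-b_i\le b_i+t(m+b_{i+1})$, that is,

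$$b_{i+1}\le\frac{2b_i+tm}{1-t}.$$

Since $(1-it)(1-t)\ge1-(i+1)t$, induction gives $b_i\le(2^i-1)tm/(1-it)$. Hence $0<\partial X\le(2^k-1)tm/(1-kt)$. The lemma follows from $1/\phi(X)=1+m/\partial X$. ■

For the next proof, and throughout Part C, say that a set $S$ *dominates* a cluster $C$ if $\text{vol}_C(S\cap C)>\frac12\text{vol}_CC$. Disjoint sets cannot dominate the same cluster. If $|C|\ge2$ and $S$ does not dominate $C$, then

$$\Phi(C)\,\text{vol}_C(S\cap C)\le\partial_C(S\cap C). \tag{B1}$$

**Proof to Lemma 3:** Take $k$ disjoint sets attaining $\rho_k$. Since $j<k$, one of them, $S$, dominates none of the $j$ current clusters. Let $\beta=\sum_C\partial_C(S\cap C)$, summed over these clusters. Let $W$ be the weight of the edges inside $S$ that have already been cut. Then

$$\text{vol}\,S=\sum_C\text{vol}_C(S\cap C)+(\partial S-\beta)+2W.$$

Singleton clusters add nothing to the sum, and all others have conductance at least $\Phi_j$. So (B1) and $\Phi_j\le1$ give

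$$\Phi_j(\text{vol}\,S-2W)\le\beta+(\partial S-\beta)\le\rho_k\,\text{vol}\,S. \tag{B2}$$

For an earlier split into $A$ and $B$, apply Lemma 1 to $S\cap A$ and to $S\cap B$, and add:

$$2\,\text{cut}(S\cap A,S\cap B)\le\partial_A(S\cap A)+\partial_B(S\cap B)+t\,\text{vol}\,S\le(\rho_k+t)\,\text{vol}\,S.$$

There are $j-1$ earlier splits, so $2W\le(j-1)(\rho_k+t)\,\text{vol}\,S$. Substitute this into (B2). ■

When volume is cardinality, the recursion in Lemma 2 becomes $b_{i+1}\le2b_i+t|X|$. The threshold $3^{k+1}$ therefore drops to $2^k-1$ in Tanaka's own setting as well.

### B.3 Proof to Theorem 1(ii)

We first build a model with fixed masses in place of volumes, and then turn it into a graph.

Take points $1,\dots,N$ with masses $\mu_i=2^{-i}$ for $i<N$ and $\mu_N=2^{-(N-1)}$. The total mass is 1. Call $1,\dots,k$ the *head* and the other points the *tail*. The tail has mass $z=2^{-k}$. Fix $\eta>0$, and give distinct points the weight

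$$a_{ij}=\eta\,\mu_i\mu_j+2^k\mu_i\mu_j\cdot\mathbf 1[\text{exactly one of }i,j\text{ is in the head}]. \tag{B3}$$

The *ratio* of a split is its cut divided by the smaller of the two masses.

**Claim 1:** For $j<N$, the unique split of $\{j,\dots,N\}$ with least ratio separates $j$ from the rest. Its ratio is $q_j=\eta2^{-j}+\mathbf 1[j\le k]$.

**Proof:** Consider a split into $X$ and $Y$. The first term of (B3) contributes $\eta\max\{\mu(X),\mu(Y)\}\ge\eta2^{-j}$ to the ratio. The point $j$ carries exactly half of the mass, so equality holds only for the stated split.

For $j>k$, the second term contributes nothing. For $j\le k$, it contributes exactly 1 for the stated split, and we show that it always contributes at least 1.

Let $u$ and $u'$ be the head masses of $X$ and $Y$, named so that $u\le u'$. Both are multiples of $z$, and their sum $(2^{k-j+1}-1)z$ is an odd multiple. Hence $u'\ge u+z$. If $X$ holds a fraction $b$ of the tail mass, the second term adds to the cut

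$$u(1-b)+u'b\ge u+bz=\mu(X).\qquad■$$

**Claim 2:** The $k$th and $(k+1)$th smallest eigenvalues of the operator $(Mf)_i=\mu_i^{-1}\sum_{j\ne i}a_{ij}(f_i-f_j)$ are $1+\eta$ and $2^k-1+\eta$.

**Proof:** Constants have eigenvalue 0. Among functions with $\mu$-mean zero, substitution gives three eigenspaces:

- Functions supported on the head have eigenvalue $1+\eta$. This space has dimension $k-1$.
- Functions supported on the tail have eigenvalue $2^k-1+\eta$. This space has dimension $N-k-1\ge1$.
- Functions constant on the head and constant on the tail have eigenvalue $2^k+\eta$. This space has dimension 1.

Together with the constants, these account for all $N$ dimensions. ■

**From the model to a graph:** Replace each point $i$ by a pair of nodes joined by an edge of weight $\mu_i/2$. Join each node of pair $i$ to each node of pair $j$ with weight $\varepsilon a_{ij}/4$. We let $\varepsilon\to0$ with everything else fixed.

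Within any cluster made of whole pairs, a union of pairs has $\varepsilon$ times its model cut, and its volume is its mass plus $O(\varepsilon)$. A set that separates a pair has cut at least $\mu_N/2$, and a single pair has conductance 1. For small $\varepsilon$, Claim 1 therefore forces the first $N-1$ splits, and $\Phi_j=\varepsilon(q_j+O(\varepsilon))$. These values decrease strictly.

The $k$ head pairs show that $\rho_k\le\varepsilon(1+\eta)$. Among any $k+1$ disjoint nonempty sets, one either separates a pair or is a union of tail pairs. Counting the edges from such a union to the head gives $\rho_{k+1}\ge\varepsilon(2^k-1-O(\varepsilon))$.

The normalized Laplacian has the same spectrum as the random-walk Laplacian. On functions constant on pairs, the latter acts as $\varepsilon(M+O(\varepsilon))$. Its other $N$ eigenfunctions take the values $1$ and $-1$ on one pair and vanish elsewhere, and their eigenvalues exceed 1. By Claim 2,

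$$\lambda_{k+1}/\lambda_k\to(2^k-1+\eta)/(1+\eta).$$

Choosing $\eta$ small and then $\varepsilon$ small makes both gaps exceed $\gamma$. ■

## PART C: THE DENDROGRAM

### C.1 Proof to Theorem 2(i)

Both bounds follow from one lemma, which we prove in C.2.

**Lemma 4:** Let $r>0$, and suppose that $\tau_k>4r\log_2(4k)$. Then there is a family $\mathcal T$ of at most $k-1$ connected non-singleton clusters such that every nonempty set $S$ with $\phi(S)\le r$ dominates a member of $\mathcal T$.

In words, if the dendrogram shows fewer than $k$ good clusters, then fewer than $k$ clusters account for every set of very small expansion.

**The bound by $\rho_k$:** Suppose that it fails, and apply the lemma with $r=\rho_k$. Two of the $k$ disjoint sets attaining $\rho_k$ then dominate the same cluster, which is impossible.

**The bound by $\lambda_k$:** Suppose that it fails, and apply the lemma with $r=\sqrt{2\lambda_k}$. We bisect all members of $\mathcal T$ with one function, a ham-sandwich argument used for eigenvalues by Funano (2016).

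For $T\in\mathcal T$ and $f:V\to\mathbb R$, let $m_T(f)$ be the midpoint of the interval of medians of $f$ on $T$, weighted by $\text{vol}_T$. This is a continuous odd function of $f$. By the Borsuk–Ulam theorem, a continuous odd map from the unit sphere of $\mathbb R^k$ to $\mathbb R^{k-1}$ has a zero. So the span of the first $k$ eigenfunctions of the random-walk Laplacian contains some $f\ne0$ with $m_T(f)=0$ for all $T\in\mathcal T$. Neither $\{f>0\}$ nor $\{f<0\}$ dominates a member of $\mathcal T$.

We finish with the usual Cheeger rounding. Put $u=f|f|$. Summing over edges and using the Cauchy–Schwarz inequality,

$$\sum w_{xy}|u_x-u_y|\le\sum w_{xy}|f_x-f_y|\,(|f_x|+|f_y|)\le\sqrt{2\lambda_k}\sum_x\deg(x)|u_x|.$$

The left side is the integral over $\theta>0$ of $\partial\{u>\theta\}+\partial\{u<-\theta\}$. The last sum is the same integral with volumes in place of boundaries. Hence some nonempty set $\{u>\theta\}$ or $\{u<-\theta\}$ has $\phi\le r$. It dominates no member of $\mathcal T$, contrary to Lemma 4. ■

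### C.2 Proof to Lemma 4

We follow $S$ down the dendrogram and keep one piece of it at each split. Edges from the piece to the rest of its current cluster are charged extra, because by Lemma 1 they control what later splits can do. For $X\subseteq C$, $K\ge1$ and $0<H<1$, define the *score*

$$g_C(X;K,H)=\partial X+(K-1)\,\partial_CX-H\,\text{vol}\,X.$$

**Claim 3:** If $X$ is nonempty and $g_C(X;K,H)\le0$, then $\phi(X)\le H$ and $|C|\ge2$. Moreover, either $\Phi(C)\le H/K$ or $X$ dominates $C$.

**Proof:** The bound $\phi(X)\le H<1$ is immediate. It rules out a single node, for which $\phi=1$.

Put $b=\partial_CX$. Since $b\le\partial X$, the hypothesis gives $Kb\le H\,\text{vol}\,X$. It also gives

$$\text{vol}_CX=\text{vol}\,X-\partial X+b\ge(1-H)\,\text{vol}\,X+Kb>0.$$

Multiplying by $H/K$, we obtain $(H/K)\,\text{vol}_CX\ge(1-H)b+Hb=b$. If $X$ does not dominate $C$, then (B1) yields $\Phi(C)\le H/K$. ■

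**Claim 4:** Suppose that $C$ is split into $A$ and $B$, with $\Phi(C)\le t$. For $X\subseteq C$, put $X_A=X\cap A$ and $s_A=\partial_AX_A+t\,\text{vol}\,X_A$, and likewise for $B$. Then

$$g_A(X_A;K,H)+g_B(X_B;K,H)\le g_C(X;K,H)+2\min\{s_A,s_B\}. \tag{C1}$$

**Proof:** We have $\partial X_A+\partial X_B=\partial X+2\,\text{cut}(X_A,X_B)$ and $\partial_AX_A+\partial_BX_B\le\partial_CX$, and volumes add. Lemma 1, applied on each side, gives $\text{cut}(X_A,X_B)\le\min\{s_A,s_B\}$. ■

**Choosing the parameters:** The dendrogram can be arbitrarily deep, so we cannot afford a fixed loss at each split. We let the parameters depend on the number of good clusters that remain below.

Put $\kappa=\log_2(4k)$ and $L=4\kappa r$. By hypothesis, $L<\tau_k\le1$. Let $\nu(C)$ be the largest number of disjoint clusters with $h\le L$ that are contained in $C$, where $C$ itself is allowed. Then $\nu(C)\le k-1$, and $\nu(A)+\nu(B)\le\nu(C)$ at each split. Define

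$$K_C=\kappa+\log_2\max\{1,4\nu(C)\},\qquad H_C=\frac{4\kappa^2r}{K_C},\qquad t_C=\frac{H_C}{K_C}.$$

Thus $\kappa\le K_C\le2\kappa$ and $H_C\le L<1$.

Call $S$ *active* in $C$ if $S\cap C$ is nonempty and $g_C(S\cap C;K_C,H_C)\le0$. In that case Claim 3 gives $h(C)\le L$, so $\nu(C)\ge1$. Every nonempty $S$ with $\phi(S)\le r$ is active in $V$, since its score there is

$$K_V\,\partial S-H_V\,\text{vol}\,S\le\left(K_V-\frac{4\kappa^2}{K_V}\right)r\,\text{vol}\,S\le0.$$

**Passing a split:** Suppose that $S$ is active in $C$ and $\Phi(C)\le t_C$. We show that $S$ is active in one of the children $A$, $B$.

Put $\delta_A=K_C-K_A\ge0$ and $\delta_B=K_C-K_B\ge0$. Then

$$\delta_A+\delta_B\ge2. \tag{C2}$$

Indeed, if $\nu(A)=0$, then $\delta_A=\log_2(4\nu(C))\ge2$, and similarly for $B$. Otherwise,

$$\delta_A+\delta_B=\log_2\frac{\nu(C)^2}{\nu(A)\nu(B)}\ge\log_2\frac{(\nu(A)+\nu(B))^2}{\nu(A)\nu(B)}\ge2.$$

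The function $K\mapsto4\kappa^2r/K$ is convex and has slope $-t_C$ at $K_C$. Hence $H_A\ge H_C+\delta_At_C$. In the notation of Claim 4, with $X=S\cap C$ and $t=t_C$, this gives

$$g_A(X_A;K_A,H_A)\le g_A(X_A;K_C,H_C)-\delta_As_A,$$

and likewise for $B$. Adding the two inequalities and using (C1) and (C2),

$$g_A(X_A;K_A,H_A)+g_B(X_B;K_B,H_B)\le2\min\{s_A,s_B\}-\delta_As_A-\delta_Bs_B\le0.$$

An empty piece has score zero. So some nonempty piece has score at most zero, and $S$ is active in that child.

**Stopping:** Let $\mathcal T$ consist of the inclusion-maximal clusters among the non-singleton clusters $T$ with $h(T)\le L$ and $\Phi(T)>t_T$. They are disjoint, so there are at most $k-1$ of them. They are connected, since their conductance is positive.

Given $S$ with $\phi(S)\le r$, start at $V$. As long as the current cluster $C$ has $\Phi(C)\le t_C$, move to a child in which $S$ is active. By Claim 3, this walk never reaches a singleton. It therefore stops at a cluster $T$ in which $S$ is active and $\Phi(T)>t_T$.

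Every proper ancestor of $T$ lies on the walk and fails the last inequality, so $T\in\mathcal T$. By Claim 3, $S$ dominates $T$. ■

### C.3 Proof to Theorem 3

Let $S_1,\dots,S_k$ attain $r=\rho_k$. We now use the same parameters $K=3$ and $H=3r$ in every cluster, and define "active" accordingly. Here $H<1$, because $5r\le\rho_{k+1}\le1$. Each $S_i$ is active in $V$.

Suppose that at least two of the sets are active in a cluster $C$. They cannot both dominate it, so $\Phi(C)\le r$ by Claim 3. We show that each $S_i$ active in $C$ is active in one of its children.

Apply Claim 4 to $X=S_i\cap C$ with $t=r$. If one piece is empty, then $\min\{s_A,s_B\}=0$, and the other piece has score at most zero. Otherwise suppose that both pieces have positive score. By (C1),

$$\partial X_A+2\partial_AX_A-3r\,\text{vol}\,X_A<2s_A=2\partial_AX_A+2r\,\text{vol}\,X_A.$$

Thus $\phi(X_A)<5r$, and in the same way $\phi(X_B)<5r$. Together with the other $k-1$ sets, these two pieces give $\rho_{k+1}<5r$, which contradicts the hypothesis.

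Now assign all $k$ sets to $V$. Whenever two or more are assigned to the same cluster, reassign each of them to a child in which it is active. The clusters in use remain disjoint, and the process ends with $k$ of them. Each has $h\le3r$ by Claim 3, so $\tau_k\le3r$. The second statement follows from $\tau_{k+1}\ge\rho_{k+1}$. ■

### C.4 Proof to Theorem 2(ii)

We build a graph in which the algorithm cuts across $k$ good sets about $\log_2k$ times before it separates them.

Put $d=\lceil\log_2k\rceil$, $\ell=2d$ and $\alpha=1/(4\ell)$. Let $F$ consist of $k$ paths, or *legs*, each with $\ell$ unit edges, joined at a common center. In any split of $F$, each component of the side without the center has cut at least 1 and volume at most $2\ell-1$. Hence $\Phi(F)\ge1/(2\ell-1)>2\alpha$.

The graph $G$ has one copy of $F$ for each point of the cube $\{0,1\}^d$. For adjacent points of the cube, join the two copies of each node $v$ by an edge of weight $\alpha\deg_F(v)$.

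**Claim 5:** If $C$ is the product of a $j$-dimensional subcube with $F$, where $j\ge1$, then every optimal split of $C$ divides it along a cube coordinate.

**Proof:** Every copy of $v$ has degree $(1+j\alpha)\deg_F(v)$ in $C$. So normalized volume on $C$ is a product probability measure, with $j$ cube coordinates and one coordinate in $F$.

Let $X\subset C$ have measure $p\in(0,1)$. Let $\sigma_i$ be the expected variance of $\mathbf 1_X$ in cube coordinate $i$, given all other coordinates. Let $\sigma_0$ be the same quantity for the coordinate in $F$. The Efron–Stein (1981) inequality states that

$$\sigma_0+\sigma_1+\dots+\sigma_j\ge p(1-p),$$

with equality only if $\mathbf 1_X$ is a sum of functions of one coordinate each.

Put $Z=2^j\sum_v\deg_F(v)$. The cut edges in cube direction $i$ have total weight exactly $2\alpha Z\sigma_i$. The cut edges inside copies of $F$ have total weight at least $\Phi(F)Z\sigma_0$. Therefore

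$$\frac{\partial_CX}{Z}\ge\Phi(F)\sigma_0+2\alpha\sum_{i=1}^j\sigma_i\ge2\alpha\,p(1-p)\ge\alpha\min\{p,1-p\}.$$

A split along a cube coordinate gives equality throughout. Conversely, equality forces $\sigma_0=0$ and equality in the Efron–Stein inequality. A sum of one-coordinate functions that takes only two values depends on one coordinate. Since $\sigma_0=0$, that coordinate belongs to the cube. ■

**The dendrogram:** By Claim 5, the clusters at depth $d$ are the copies of $F$. At smaller depths there are at most $2^{d-1}<k$ disjoint clusters. So among any $k$ disjoint clusters, one lies within a copy of $F$. Every node sends a fraction $d\alpha/(1+d\alpha)=1/9$ of its degree out of its copy. Hence $\tau_k\ge1/9$.

**The graph:** The products of the cube with the $k$ legs, center excluded, show that $\rho_k\le1/(2\ell-1)$.

For each such product, take the function equal there to the distance from the center of $F$, and zero elsewhere. Its Rayleigh quotient is at most

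$$\frac{\ell}{2\sum_{i<\ell}i^2+\ell^2}\le\frac3{2\ell^2}.$$

The $k$ supports are disjoint and no edge joins two of them, so $\lambda_k\le3/(2\ell^2)$.

Thus $\max\{\rho_k,\sqrt{2\lambda_k}\}\le\sqrt3/(2d)$. The ratio of $\tau_k$ to this maximum is at least $2d/(9\sqrt3)>d/8$. ■
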